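\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{{\cal C}}
\newcommand{\N}{{\cal N}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\oS}{\overline{S}}
\newcommand{\gap}{\vskip 0.07in}

\begin{document}
\baselineskip 0.21in

\title{\textbf{From Weak to Strong Stability of Dantzig Selector and LASSO by Additional Measurements}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} The weak range space property (weak RSP) guarantees that \emph{some} optimal solution of the Dantzig selector or LASSO is close to the signal. The null space property (NSP) gives this guarantee for \emph{every} optimal solution. We ask how many rows must be appended to an $m\times n$ matrix in order to pass from the first property to the second. If the $\ell_1$-norm may be weighted, the answer is one. We give one explicit row and explicit weights, arbitrarily close to $1$, which work for all matrices and all sparsity levels at once. Hence the least numbers of measurements for the two properties differ by at most one. Without weights, $m+1$ rows always suffice and $cm/\ln m$ rows are sometimes necessary. We also prove that saving rows by weighting has an unavoidable price. For an explicit matrix whose weak stability coefficient is $O(\ln n)$, any $r\leq c\ln n/\ln\ln n$ additional rows and any weights leave LASSO with a strong stability coefficient of at least $\exp(n^{c/r})$. The lower bounds combine an entropy inequality for matrix-valued functions with a volume argument.

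\section{Introduction}

Let $A\in\R^{m\times n}$ be a design matrix and let $\phi$ be a norm on $\R^q$. Suppose that $r$ further measurements may be taken, so that $A$ is replaced by
$$ \wA=\left[\begin{array}{c} A\\ B\end{array}\right], \qquad B\in\R^{r\times n}. $$
Given $M\in\R^{(m+r)\times q}$ of rank $m+r$ and a positive diagonal matrix $W$, we study the weighted Dantzig selector (DS)
\begin{equation}\label{DS} \min_x\{\|Wx\|_1:~\phi(M^T(\wA x-y))\leq\tau\} \end{equation}
and the weighted LASSO
\begin{equation}\label{LA} \min_x\{\phi(M^T(\wA x-y)):~\|Wx\|_1\leq\mu\}. \end{equation}
For $r=0$ and $W=I$, these are the general forms, considered by Zhao and Li \cite{ZL17}, of the problems of Cand\`es and Tao \cite{CT07} and Tibshirani \cite{T96}. Weights are a common device in sparse recovery; see \cite{CWB08} and \cite[Remark 3.5]{ZL17}.

Two kinds of error bounds are available for such problems. Under the null space property (NSP) of order $k$, every optimal solution is close to a nearly $k$-sparse signal \cite{CDD09,FR13}. We call this \emph{strong stability}. The NSP is equivalent to the range space property (RSP) of $A^T$ \cite{Z13}. Zhao, Jiang and Luo \cite{ZJL19} and Zhao and Li \cite{ZL17} replaced the strict inequalities in the RSP by non-strict ones. Under the resulting \emph{weak RSP} they obtained \emph{weak stability}, in which the error bound holds for at least one optimal solution. Other optimal solutions may then be far from the signal, even if the signal is exactly sparse and there is no noise.

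This raises a question which, to our knowledge, has not been considered: \emph{how many additional measurements turn weak stability into strong stability?} Of course $O(k\ln(en/k))$ random rows suffice, since they have the NSP by themselves \cite{FR13}. The issue is how much the weak RSP of $A^T$ can save.

The closest earlier work is geometric. The NSP of order $k$ says that the columns of $A$ and their negatives are the vertices of a centrally symmetric $k$-neighborly polytope \cite{D05}. The least dimension of such a polytope with $2n$ vertices is known up to a constant factor \cite{LN06}. Gerencs\'er and Harangi \cite{GH19} constructed large acute sets by moving the vertices of a cube slightly inwards and lifting them into one extra dimension, each vertex at a much smaller scale than the previous one. Novik \cite{N18} adapted this to obtain centrally symmetric $2$-neighborly polytopes. In our language, her construction treats one matrix and the order $k=2$. Both arguments use the right angles of the cube.

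Our answer has three parts.

(i) \emph{With weights, one measurement suffices} (Theorem 3.2). The row and the weights are explicit and depend on neither $A$ nor $k$. Thus the weak RSP never saves more than one measurement over the NSP, and for every $k$ there is an $n$ for which it does save one. The use of separated scales is taken from \cite{GH19}. An exchange inequality for null vectors replaces the geometry of the cube, which extends the lifting in \cite{N18} to all matrices and all orders.

(ii) \emph{Without weights, the worst case is between $cm/\ln m$ and $m+1$ measurements} (Theorems 3.2 and 4.6). The lower bound holds even when $B$ is designed with full knowledge of $A$.

(iii) \emph{Few measurements force an enormous stability coefficient} (Theorem 5.1). The construction in (i) has coefficient $\exp(O(n\ln n))$. For the matrix in (ii), which has $m=\log_2n+1$ rows, every choice of $r\leq cm/\ln m$ rows and of weights gives LASSO a coefficient of at least $\exp(n^{c/r})$. A coefficient polynomial in $n$ therefore needs, up to a factor $O(\ln\ln n)$, as many new rows as discarding $A$ altogether. The weak stability coefficient of the same matrix is at most $2m+2$.

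Section 2 collects definitions and two inequalities on the discrete cube. The upper bounds are proved in Section 3. Sections 4 and 5 contain the lower bounds for the unweighted and the weighted problems, respectively.

\section{Preliminaries}

\subsection{Notations}

We write $\N(A)$ for the null space of $A$, ${\cal R}(A^T)$ for the range of $A^T$, and $\e_j$ for the standard basis vectors. The complement of an index set $S$ is $\oS$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Put
$$ \sigma_k(x)_1=\min_{|S|\leq k}\|x_{\oS}\|_1, \qquad G_S(v)=\|v_{\oS}\|_1-\|v_S\|_1 . $$
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The Frobenius norm is $\|\cdot\|_{\rm F}$.

Let $\C=\{-1,1\}^d$. A \emph{face} $F$ of $\C$ is a subset obtained by fixing some coordinates. The other coordinates are \emph{free}, and their number is $\dim F$. The center of $F$ is denoted by $o_F$. Two faces are \emph{parallel} if they have the same free coordinates; distinct parallel faces are disjoint. The symbols $\PP_F$ and $\E_F$ refer to the uniform distribution on $F$, and the subscript is dropped when $F=\C$.

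\subsection{Range space and null space properties}

\textbf{Definition 2.1.} \cite{ZJL19,ZL17} The matrix $A^T$ has the \emph{weak RSP of order $k$} if for every $S$ with $|S|\leq k$ and every choice of signs $s_j\in\{-1,1\}$, $j\in S$, some $\zeta\in{\cal R}(A^T)$ satisfies $\zeta_j=s_j$ for $j\in S$ and $\|\zeta\|_\infty\leq1$.

\gap

The matrix $A$ has the \emph{NSP of order $k$} if $G_S(v)>0$ for all nonzero $v\in\N(A)$ and all $|S|\leq k$. It has the \emph{stable NSP with constant} $\rho<1$ if $\|v_S\|_1\leq\rho\|v_{\oS}\|_1$ for the same $v$ and $S$. We do not require $m<n$ or full row rank. For problems (\ref{DS}) and (\ref{LA}) the relevant matrix is $\wA W^{-1}$, whose null space is $W\N(\wA)$. The following lemma is a standard consequence of duality.

\gap

\textbf{Lemma 2.2.} \emph{$A^T$ has the weak RSP of order $k$ if and only if $G_S(v)\geq0$ for all $v\in\N(A)$ and all $|S|\leq k$.}

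\gap

\emph{Proof.} Fix $S$ and the signs $s_j$. The vectors $\zeta$ with $\zeta_j=s_j$ on $S$ and $\|\zeta\|_\infty\leq1$ form a compact convex set. It misses ${\cal R}(A^T)$ if and only if $v^T\zeta$ is positive on it for some $v\in\N(A)$. The minimum of $v^T\zeta$ over this set is $\sum_{j\in S}s_jv_j-\|v_{\oS}\|_1$, and the maximum of this expression over the signs is $-G_S(v)$. ~~$\Box$

\subsection{Dense subsets of the cube}

\textbf{Lemma 2.3.} \emph{Let $F$ be a face of $\C$ and $U\subseteq F$.}

(i) \emph{If $\PP_F(U)\geq11/12$, then $\E_F[1_U\chi^2]\geq\frac12\E_F\chi^2$ for every affine function $\chi$.}

(ii) \emph{If $\PP_F(U)\geq23/24$, then the convex hull of $U$ contains $o_F+u$ for every $u$ supported on the free coordinates of $F$ with $\|u\|_2\leq1/\sqrt2$.}

\gap

\emph{Proof.} Expanding the fourth power gives $\E_F\chi^4\leq3(\E_F\chi^2)^2$. By the Cauchy--Schwarz inequality, $\E_F[1_{F\setminus U}\chi^2]\leq\sqrt{3/12}\,\E_F\chi^2$, which is (i). For (ii), let $U'$ be the intersection of $U$ with its reflection in $o_F$, so that $\PP_F(U')\geq11/12$. Let $t$ be a unit vector supported on the free coordinates, and let $\chi(z)=t^T(z-o_F)$. By symmetry and (i), $\max_U\chi\geq\max_{U'}|\chi|\geq1/\sqrt2$. The claim follows from the separation theorem. ~~$\Box$

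\subsection{An entropy inequality for matrix-valued functions}

We use the operator monotonicity of the logarithm \cite{B97} and the following theorem.

\gap

\textbf{Theorem 2.4.} (Lindblad \cite{L74}) \emph{The function $D(X,Y)=\tr X(\ln X-\ln Y)$ is jointly convex on pairs of positive definite matrices.}

\gap

For $1\times1$ matrices, the next lemma is Chang's inequality. Its proof follows the entropy proof of that inequality in \cite{IMR14}, and it is essentially the argument behind Nayak's bound for quantum random access codes \cite{N99}.

\gap

\textbf{Lemma 2.5.} \emph{Let $Y$ be a function on $\{-1,1\}^j$ whose values are symmetric matrices with $0\preceq Y(z)\preceq I$. Suppose that $N=\E Y$ is invertible, and put $\Delta_l=N^{-1/2}\E[z_lY]N^{-1/2}$. Then}
$$ \sum_{l=1}^j\|\Delta_l\|_{\rm F}^2\leq-2\ln\det N. $$

\emph{Proof.} Replacing $Y$ by $(1-\epsilon)Y+\epsilon I$ and letting $\epsilon\to0$, we may assume that all values of $Y$ are positive definite. Let $X=N^{-1/2}YN^{-1/2}$. Then $\E X=I$ and $X\preceq N^{-1}$, so
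$$ \E\tr X\ln X\leq\E\tr X\ln N^{-1}=-\ln\det N. $$
Let $X_l=\E[X\mid z_1,\dots,z_l]$, with $X_0=I$. Since $\E\tr X_l\ln X_{l-1}=\E\tr X_{l-1}\ln X_{l-1}$, we have $\E\tr X\ln X=\sum_l\E D(X_l,X_{l-1})$. Given $z_l$ alone, the conditional means of $X_l$ and $X_{l-1}$ are $I+z_l\Delta_l$ and $I$. Theorem 2.4 and Jensen's inequality give
$$ \E D(X_l,X_{l-1})\geq\tfrac12\left[D(I+\Delta_l,I)+D(I-\Delta_l,I)\right]\geq\tfrac12\|\Delta_l\|_{\rm F}^2. $$
The last step applies $(1+x)\ln(1+x)+(1-x)\ln(1-x)\geq x^2$ to the eigenvalues of $\Delta_l$. ~~$\Box$

\section{One additional measurement}

Fix $\eta\in(0,1]$. Throughout this section,
\begin{equation}\label{bW} \varepsilon=\frac1{8n},\qquad b=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)^T,\qquad W=\operatorname{diag}(1+\eta b_j^2),\qquad \kappa=\eta\,\varepsilon^{2n+1}. \end{equation}
The idea is as follows. If $G_S(v)$ is nearly zero, the entry of $v$ at the first index of $S$ cannot be small. The equation $b^Tv=0$ then forces some mass onto earlier indices. These lie outside $S$ and carry larger weights.

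\gap

\textbf{Lemma 3.1.} \emph{Let $v\in\R^n$ satisfy $b^Tv=0$ and $G_S(v)\geq0$ for all $|S|\leq k$. Then $G_S(Wv)\geq4\kappa\|v\|_1$ for all $|S|\leq k$.}

\gap

\emph{Proof.} The case $S=\emptyset$ is trivial. Otherwise let $i=\min S$ and $g=G_S(v)\geq0$. For $j\notin S$, the hypothesis for the set $(S\setminus\{i\})\cup\{j\}$ reads $g+2|v_i|-2|v_j|\geq0$. Therefore
\begin{equation}\label{exch} \|v\|_1\leq2\|v_{\oS}\|_1\leq n(2|v_i|+g), \quad\textrm{that is,}\quad \varepsilon\|v\|_1\leq\frac{|v_i|}4+\frac g8 . \end{equation}
Since $b^Tv=0$ and $b_j\leq\varepsilon b_i$ for $j>i$,
$$ \sum_{j<i}b_j|v_j|\geq b_i(|v_i|-\varepsilon\|v\|_1)\geq b_i\left(\frac34|v_i|-\frac g8\right). $$
Every $j<i$ lies in $\oS$ and has $b_j\geq4b_i$. Using (\ref{exch}) once more, we obtain
$$ \sum_{j\in\oS}b_j^2|v_j|\geq b_i^2\left(3|v_i|-\frac g2\right),\qquad
\sum_{j\in S}b_j^2|v_j|\leq b_i^2(|v_i|+\varepsilon\|v\|_1)\leq b_i^2\left(\frac54|v_i|+\frac g8\right). $$
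The difference of these sums is at least $b_i^2(|v_i|-g)$. As $\eta b_i^2\leq2/3$, it follows that
$$ G_S(Wv)\geq g+\eta b_i^2(|v_i|-g)\geq\eta b_i^2\left(|v_i|+\frac g2\right)\geq\frac{\eta\,\varepsilon^{2n}}{2n}\|v\|_1=4\kappa\|v\|_1. \qquad\Box $$

\textbf{Theorem 3.2.} \emph{Let $A\in\R^{m\times n}$, and suppose that $A^T$ has the weak RSP of order $k$. Let $b$, $W$ and $\kappa$ be given by (\ref{bW}).}

(i) \emph{If $B=b^T$, then $\wA W^{-1}$ has the stable NSP of order $k$ with constant $1-\kappa$.}

(ii) \emph{If $B$ consists of $b^T$ and the $m$ rows of $AW$, then $\wA$ itself has the stable NSP of order $k$ with constant $1-\kappa$.}

\gap

\emph{Proof.} Let $v\in\N(\wA)$ and $|S|\leq k$. In both cases, Lemmas 2.2 and 3.1 give
\begin{equation}\label{gapW} G_S(Wv)\geq4\kappa\|v\|_1. \end{equation}
Since $\|Wv\|_1\leq2\|v\|_1$, this proves (i). In case (ii), the vector $(2I-W)v$ also belongs to $\N(A)$, and $2I-W$ is a positive diagonal matrix. By Lemma 2.2,
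$$ 2G_S(v)=G_S(Wv)+G_S((2I-W)v)\geq4\kappa\|v\|_1, $$
which proves (ii). ~~$\Box$

\gap

The usual null space argument (cf. \cite[Chapter 4]{FR13}) now yields error bounds for all optimal solutions. Let $\beta$ be the least constant such that for every $u\in\R^n$ some $u'$ satisfies $\wA u'=\wA u$ and $\|u'\|_1\leq\beta\phi(M^T\wA u)$. It is finite because $M^T$ is injective, and it does not depend on $y$, $\tau$ or $\mu$.

\gap

\textbf{Corollary 3.3.} \emph{In the setting of Theorem 3.2(i), every feasible point $x$ and every optimal solution $x^*$ of (\ref{DS}) satisfy}
$$ \|x-x^*\|_1\leq\kappa^{-1}\left\{\sigma_k(x)_1+2\beta\tau\right\}. $$
\emph{Every feasible point $x$ and every optimal solution $x^*$ of (\ref{LA}) satisfy}
$$ \|x-x^*\|_1\leq\kappa^{-1}\left\{\sigma_k(x)_1+(\mu-\|Wx\|_1)+2\beta\phi(M^T(\wA x-y))\right\}. $$

\emph{Proof.} Let $u=x^*-x$, choose $u'$ as above, and let $S$ index $k$ largest entries of $|x|$. Applying (\ref{gapW}) to $u-u'$ gives $G_S(Wu)\geq4\kappa\|u\|_1-3\|u'\|_1$. By the triangle inequality, $G_S(Wu)\leq\|Wx^*\|_1-\|Wx\|_1+2\|Wx_{\oS}\|_1$. Hence
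$$ 4\kappa\|u\|_1\leq\|Wx^*\|_1-\|Wx\|_1+4\sigma_k(x)_1+3\beta\phi(M^T\wA u). $$
For (\ref{DS}) we have $\|Wx^*\|_1\leq\|Wx\|_1$ and $\phi(M^T\wA u)\leq2\tau$. For (\ref{LA}) we have $\|Wx^*\|_1\leq\mu$ and $\phi(M^T\wA u)\leq2\phi(M^T(\wA x-y))$. ~~$\Box$

\gap

Let $m_{\rm w}(n,k)$ and $m_{\rm s}(n,k)$ be the least numbers of rows of a matrix with $n$ columns for which the weak RSP and the NSP of order $k$ hold, respectively.

\gap

\textbf{Corollary 3.4.} \emph{For all $n$ and $k$, we have $m_{\rm w}(n,k)\leq m_{\rm s}(n,k)\leq m_{\rm w}(n,k)+1$. The second inequality is an equality when $n=2k$.}

\gap

\emph{Proof.} The inequalities follow from Lemma 2.2 and Theorem 3.2(i). The NSP of order $k$ excludes nonzero null vectors with at most $2k$ nonzero entries, so $m_{\rm s}(2k,k)=2k$. A matrix with $2k-1$ rows whose null space is spanned by $(1,\dots,1)^T\in\R^{2k}$ satisfies the condition of Lemma 2.2. ~~$\Box$

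\gap

The last example also shows that weights alone, with no additional row, do not suffice.

\gap

\textbf{Remark 3.5.} Let $a_1,\dots,a_n$ span $\R^m$. Suppose that any $k$ of the points $\pm a_j$ with distinct indices lie in a common proper face of their convex hull $\operatorname{conv}\{\pm a_1,\dots,\pm a_n\}$. Theorem 3.2(i) says that the points $\pm(a_j,b_j)/(1+\eta b_j^2)$ are the vertices of a centrally symmetric $k$-neighborly polytope in $\R^{m+1}$. For the cube and $k=2$ this gives $2^m$ vertices, which is the count in \cite{N18} apart from one further pair of vertices added there.

\section{Unweighted problems}

From now on $n=2^d$ and $m=d+1$. The coordinates of $\R^n$ are indexed by $\C$, and $A$ is the matrix with columns
\begin{equation}\label{cube} \left[\begin{array}{c}1\\ z\end{array}\right],\qquad z\in\C. \end{equation}
We regard $B\in\R^{r\times n}$ as a function $z\mapsto B(z)\in\R^r$. We first check that $\ell_1$-minimization with $A$ is weakly stable with a small coefficient.

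\gap

\textbf{Lemma 4.1.} \emph{The matrix $A^T$ has the weak RSP of order $2$. For every $x\in\R^n$, some optimal solution $x^*$ of $\min_u\{\|u\|_1:Au=Ax\}$ satisfies $\|x-x^*\|_1\leq(2m+2)\sigma_2(x)_1$.}

\gap

\emph{Proof.} The columns $a_j$ of $A$ and their negatives are the points of $\{-1,1\}^m$. Two such points which are not antipodal agree in some coordinate. Hence a row of $A$, or its negative, serves as $\zeta$ in Definition 2.1. In particular, $\|Ax^0\|_\infty=\|x^0\|_1$ for every $2$-sparse $x^0$.

Let $x^0$ be a best $2$-term approximation of $x$, and put $\sigma=\sigma_2(x)_1$ and $y=Ax$. Place mass $|x^0_j|$ at the point $\operatorname{sign}(x^0_j)a_j$. This measure has total mass $\|Ax^0\|_\infty$ and first moment $Ax^0$, and $\|y-Ax^0\|_\infty\leq\sigma$. Add or remove mass at most $\sigma$ so that the total becomes $\|y\|_\infty$. Each coordinate of the first moment is now within $2\sigma$ of the corresponding $y_l$. Since $|y_l|\leq\|y\|_\infty$, it can be made equal to $y_l$ by reversing the $l$th coordinate on a part of mass at most $\sigma$. This does not affect the other coordinates.

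Let $\nu$ be the measure obtained after all $m$ corrections, and put $x^*_j=\nu(a_j)-\nu(-a_j)$. Then $Ax^*=y$ and $\|x^*\|_1\leq\|y\|_\infty$, so $x^*$ is optimal. Moreover $\|x^*-x^0\|_1\leq(2m+1)\sigma$. ~~$\Box$

\gap

We shall construct null vectors of $\wA$ for which two entries carry half of the $\ell_1$-norm. For Section 5 we need these two entries to lie in a prescribed small set $H$, and most of the remaining mass to lie in a prescribed large set $L$. Put $c_0=10^{-12}$. Up to and including Proposition 4.5, we assume that $r\geq1$ and that $L,H\subseteq\C$ are disjoint sets with
\begin{equation}\label{stand} \PP(L)\geq1-2^{-8},\qquad h:=\PP(H)>0,\qquad r\ln(d/h)\leq c_0d. \end{equation}
In particular $h\leq2^{-8}$, $r\leq d$ and $d\geq10^{12}$. No attempt is made to optimize constants.

Only the non-affine part of $B$ acts on $\N(A)$, and we measure it by weighted least squares. Given $\theta:\C\to[0,1]$ and a face $F$, let $R_F=B-\chi$, where the affine map $\chi$ minimizes $\E_F[\theta\|B-\chi\|_2^2]$. Put
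$$ Q_F=\E_F[\theta R_FR_F^T]. $$
The normal equations say that $\theta R_F$ is orthogonal on $F$ to all affine functions. Consequently, for every affine map $\chi'$,
\begin{equation}\label{pyth} \E_F[\theta(R_F+\chi')(R_F+\chi')^T]=Q_F+\E_F[\theta\chi'\chi'^T]. \end{equation}
Call $B$ \emph{generic} if no function $t^TB$ with $t\neq0$ agrees with an affine function on $n/2$ points. Since $n/2\geq d+1+r$, generic matrices are dense in $\R^{r\times n}$.

The columns of $B$ may have very different sizes. The next lemma removes this difficulty by damping a small set of them. The device is akin to robust estimators of scatter \cite{M76} and to Forster's normalization \cite{F02}.

\gap

\textbf{Lemma 4.2.} \emph{Let $B$ be generic. After subtracting an affine map from $B$ and multiplying it on the left by an invertible matrix, one can find $\theta:\C\to[0,1]$, vanishing outside $L\cup H$, such that}
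\begin{equation}\label{norm} \theta(z)\|B(z)\|_2^2\leq1\textrm{ for all }z,\qquad Q_\C=\frac h{2r}I,\qquad \PP\{z\in L\cup H:\theta(z)<1\}\leq\frac h2. \end{equation}

\emph{Proof.} Put $T=L\cup H$ and $\gamma=h/(2r)$. For $\theta\in(0,1]^T$, extended by zero, consider the continuous function
$$ J(\theta)=\E[1_T\ln\theta]-\gamma\ln\det Q_\C(\theta). $$
Let $\theta_*$ be the $(n/2)$th largest value of $\theta$. By genericity, $Q_\C(\theta)\succeq c_B\theta_*I$ with $c_B>0$ independent of $\theta$. At least $n/4$ points of $T$ have $\theta\leq\theta_*$, so $\ln\theta_*\geq4\E[1_T\ln\theta]$. As $4\gamma r\leq1/2$, we get
$$ J(\theta)\leq\tfrac12\E[1_T\ln\theta]-\gamma r\ln c_B. $$
Hence $J$ attains its maximum at some $\theta\in(0,1]^T$. Let $R=R_\C$ and $Q=Q_\C$ for this $\theta$.

By (\ref{pyth}), the function $\theta'\mapsto\E[1_T\ln\theta']-\gamma\ln\det\E[\theta'RR^T]$ is at most $J(\theta')$, with equality at $\theta$. So it is also maximized at $\theta$. Its partial derivatives give, for $z\in T$,
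$$ \gamma\,\theta(z)R(z)^TQ^{-1}R(z)\leq1,\quad\textrm{with equality if }\theta(z)<1. $$
Replace $B$ by $\sqrt\gamma\,Q^{-1/2}R$. The first two relations in (\ref{norm}) follow at once. The third holds because $\E[\theta\|B\|_2^2]=\gamma r=h/2$, while $\theta\|B\|_2^2=1$ on the set in question. ~~$\Box$

\gap

These changes of $B$ do not alter $\N(\wA)$. In the next two lemmas we assume (\ref{norm}). Let $L'$ and $H'$ be the subsets of $L$ and $H$ on which $\theta=1$. For a face $F$, define
$$ \ell(F)=1-\PP_F(L'),\qquad \Psi(F)=-\ln\det\frac{Q_F}{9d}-\ln\PP_F(H'), $$
where $\Psi(F)=\infty$ is allowed. By (\ref{pyth}) and (\ref{norm}), $Q_F\preceq I$. Thus both terms of $\Psi(F)$ are nonnegative, and $\Psi(F)\geq2r$. Moreover,
\begin{equation}\label{start} \ell(\C)\leq2^{-7},\qquad \Psi(\C)\leq r\ln\frac{18dr}h+\ln\frac2h\leq3r\ln\frac dh\leq3c_0d. \end{equation}
A small value of $\Psi(F)$ means that $B$ is far from affine on $F$, in the sense of volume, and that $F$ contains many points of $H'$. The key step is that $F$ can be halved with little increase of $\Psi$.

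\gap

\textbf{Lemma 4.3.} \emph{Let $F$ be a face of dimension $j$ with $\ell(F)\leq1/24$ and $\Psi(F)\leq j/64$. Then there is a free coordinate $l$ such that the halves $F_\pm=\{z\in F:z_l=\pm1\}$ satisfy}
$$ \tfrac12\left[\Psi(F_+)+\Psi(F_-)\right]\leq\left(1+\frac8j\right)\Psi(F). $$

\emph{Proof.} The face $F$ and each of its halves have $\ell\leq1/12$. On each of them, Lemma 2.3(i) shows that the mean of $\chi^2$ is at most twice the mean of $\theta\chi^2$, for every affine function $\chi$.

We first bound $R_F$. For a unit vector $t$, write $t^TR_F=t^TB-\chi$ with $\chi$ affine. Then $\E_F[\theta\chi^2]\leq\E_F[\theta(t^TB)^2]\leq1$. So $\E_F\chi^2\leq2$, and $|\chi|\leq\sqrt{2d+2}$ on $F$. Hence
\begin{equation}\label{Rbound} \sqrt{\theta(z)}\,\|R_F(z)\|_2\leq1+\sqrt{2d+2}\leq3\sqrt d\qquad(z\in F). \end{equation}
It follows that the block diagonal matrix function
$$ Y=\left[\begin{array}{cc}\theta R_FR_F^T/(9d)&0\\ 0&1_{H'}\end{array}\right] $$
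satisfies $0\preceq Y\preceq I$ on $F$. Its mean $N=\E_FY$ has $-\ln\det N=\Psi(F)$. With $\Delta_l$ as in Lemma 2.5, and with all sums taken over free coordinates,
\begin{equation}\label{sumD} \sum_l\|\Delta_l\|_{\rm F}^2\leq2\Psi(F). \end{equation}

We next account for the fact that the affine fit improves on a half of $F$. Let $f=Q_F^{-1/2}R_F$. For a given $l$, let $\chi_\pm$ be the $\theta$-weighted least squares affine fit of $f$ on $F_\pm$. The normal equations on $F$ give
$$ \E_{F_\pm}[\theta f]=0,\qquad \E_{F_\pm}[\theta fz_i]=\pm\E_F[\theta fz_iz_l]\quad(i\neq l). $$
Put $\pi_l=2\sum_{i\neq l}\|\E_F[\theta fz_iz_l]\|_2^2$. Expanding $\chi_\pm$ in the orthonormal functions $1$ and $z_i$ on $F_\pm$, we find
$$ \E_{F_\pm}[\theta\|\chi_\pm\|_2^2]=\E_{F_\pm}[\theta f^T\chi_\pm]\leq\left(\frac{\pi_l}2\,\E_{F_\pm}\|\chi_\pm\|_2^2\right)^{1/2}\leq\left(\pi_l\,\E_{F_\pm}[\theta\|\chi_\pm\|_2^2]\right)^{1/2}. $$
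Let $\Pi_\pm$ be the matrix $\E_{F_\pm}[\theta\chi_\pm\chi_\pm^T]$, bordered by a zero last row and column. We have shown that $\Pi_\pm\succeq0$ has trace at most $\pi_l$. By Bessel's inequality for the functions $z_iz_l$,
\begin{equation}\label{sumP} \sum_l\pi_l\leq4\E_F\|\theta f\|_2^2\leq4\E_F[\theta\|f\|_2^2]=4r\leq2\Psi(F). \end{equation}

By (\ref{sumD}) and (\ref{sumP}), we can choose $l$ with
$$ \|\Delta_l\|_{\rm F}^2+\pi_l\leq4\Psi(F)/j\leq1/16. $$
We have $\E_{F_\pm}Y=N^{1/2}(I\pm\Delta_l)N^{1/2}$. Together with (\ref{pyth}) on $F_\pm$, this yields
$$ \Psi(F_\pm)=\Psi(F)-\ln\det(I+X_\pm),\qquad X_\pm=\pm\Delta_l-\Pi_\pm . $$
Here $\|X_\pm\|_{\rm F}\leq\|\Delta_l\|_{\rm F}+\pi_l\leq1/2$. Since $-\ln(1+x)\leq-x+x^2$ for $x\geq-1/2$, we get $\Psi(F_\pm)-\Psi(F)\leq-\tr X_\pm+\|X_\pm\|_{\rm F}^2$. In the average over the two signs the trace of $\Delta_l$ cancels. The average is therefore at most
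$$ \pi_l+2\|\Delta_l\|_{\rm F}^2+2\pi_l^2\leq2(\|\Delta_l\|_{\rm F}^2+\pi_l)\leq8\Psi(F)/j. \qquad\Box $$

Call a face $F$ \emph{good} if $\ell(F)\leq1/24$ and $\Psi(F)\leq d/640$. The proof of (\ref{Rbound}) used only the bound on $\ell(F)$, so (\ref{Rbound}) holds on every good face.

\gap

\textbf{Lemma 4.4.} \emph{There are at least $2^{0.4d-1}$ parallel good faces of dimension $s=\lfloor d/10\rfloor$.}

\gap

\emph{Proof.} Lemma 4.3 applies to every good face of dimension greater than $s$. Fix one coordinate provided by that lemma for each such face. Start from $\C$. While the current face is good and has dimension greater than $s$, pass to one of its two halves with equal probabilities. Let $F$ be the final face.

The values of $\ell$ along the way form a martingale. By (\ref{start}) and Markov's inequality, $\ell(F)>1/24$ has probability at most $24/128<1/4$. By Lemma 4.3 and the inequality $1+8/j\leq(1+1/j)^8$, the expected value of $\Psi(F)$ is at most
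$$ \Psi(\C)\prod_{j=s+1}^d\left(1+\frac8j\right)\leq3c_0d\left(\frac{d+1}{s+1}\right)^8\leq3\cdot10^{-4}d. $$
So $\Psi(F)>d/640$ also has probability less than $1/4$.

With probability at least $1/2$, the face $F$ is therefore good, and it then has dimension $s$. Each such outcome has probability $2^{s-d}$. Hence there are at least $2^{0.9d-1}$ good faces of dimension $s$. They fall into at most $\binom ds\leq(10e)^{d/10}\leq2^{d/2}$ parallel classes. ~~$\Box$

\gap

The construction is completed by a volume comparison in the manner of Danzer and Gr\"unbaum \cite{DG62}.

\gap

\textbf{Proposition 4.5.} \emph{Assume (\ref{stand}), and let $B\in\R^{r\times n}$ be arbitrary. Then there are disjoint faces $F,F'$, points $z\in F\cap H$ and $z'\in F'\cap H$, and probability vectors $\nu$ on $F\cap(L\cup H)$ and $\nu'$ on $F'\cap(L\cup H)$, such that $\nu(H)\leq1/2$, $\nu'(H)\leq1/2$ and}
\begin{equation}\label{tie} v=(\e_z-\nu)-(\e_{z'}-\nu')\in\N(\wA). \end{equation}

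\emph{Proof.} By compactness, the matrices $B$ for which the conclusion holds form a closed set. So we may assume that $B$ is generic, and then that (\ref{norm}) holds. Each face $F$ given by Lemma 4.4 satisfies
\begin{equation}\label{good} \PP_F(H')\geq e^{-d/640},\qquad \det Q_F\geq(9d)^re^{-d/640}. \end{equation}
These faces are translates of one another. By averaging, there is a vector $p$ such that $z_F:=o_F+p$ lies in $F\cap H'$ for at least $2^{0.4d-1}e^{-d/640}$ of them. We keep only those faces.

Fix such a face $F$. For $t\in\R^r$ with $\|t\|_2\leq1/(12\sqrt d)$, define
$$ \lambda_t(z)=2^{-s}\left(\tfrac14\sqrt{\theta(z)}+\theta(z)R_F(z)^Tt\right)\qquad(z\in F). $$
By (\ref{Rbound}), $0\leq\lambda_t\leq2^{-s}\sqrt\theta/2$. By the normal equations, neither the total mass of $\lambda_t$ nor its first moment about $o_F$ depends on $t$. The mass is at most $1/4$. The moment has Euclidean norm at most $1/4$, by Bessel's inequality. Since $(1/4)/(3/4)<1/\sqrt2$, Lemma 2.3(ii) gives a nonnegative vector $\lambda'$ on $F\cap L'$, independent of $t$, such that
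$$ \nu_{F,t}=\lambda'+\lambda_t $$
is a probability vector with mean $o_F$. It is supported on $F\cap(L\cup H)$, and $\nu_{F,t}(H)\leq1/4$. Moreover,
\begin{equation}\label{sameA} A(\e_{z_F}-\nu_{F,t})=\left[\begin{array}{c}0\\ p\end{array}\right]\quad\textrm{for all }F\textrm{ and }t. \end{equation}

We have $B\nu_{F,t}=B\nu_{F,0}+Q_Ft$, so the set
$$ {\cal E}_F=\left\{B(\e_{z_F}-\nu_{F,t}):~\|t\|_2\leq1/(12\sqrt d)\right\} $$
is an ellipsoid in $\R^r$. By (\ref{norm}), $\|B(z_F)\|_2\leq1$, $\|B\lambda'\|_2\leq1$ and $\|B\lambda_t\|_2\leq1/2$. Thus ${\cal E}_F$ lies in the ball of radius $3$ about the origin. By (\ref{good}), the fraction of the volume of that ball which it occupies is
$$ \frac{\det Q_F}{(36\sqrt d)^r}\geq e^{-d/640}. $$
Since $2^{0.4d-1}e^{-d/320}>1$, two of these ellipsoids intersect. Together with (\ref{sameA}), this gives (\ref{tie}). ~~$\Box$

\gap

Let $v$ be as in (\ref{tie}), let $S=\{z,z'\}$, and let $W=\operatorname{diag}(w)$ be positive. Because $F$ and $F'$ are disjoint,
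\begin{equation}\label{tiegap} |v_z|\geq\tfrac12,\quad |v_{z'}|\geq\tfrac12,\qquad G_S(Wv)=(w^T\nu-w_z)+(w^T\nu'-w_{z'}). \end{equation}
In the remainder of the paper, $c=c_0/4$ and $d\geq2$.

\gap

\textbf{Theorem 4.6.} \emph{Let $A$ be the matrix (\ref{cube}), and let $1\leq r\leq cd/\ln d$. Then $\wA$ fails the NSP of order $2$ for every $B\in\R^{r\times n}$.}

\gap

\emph{Proof.} Take any $H$ with $\PP(H)=2^{-8}$, and let $L=\C\setminus H$. The assumption on $r$ forces $d\geq256$, so $r\ln(256d)\leq2cd$ and (\ref{stand}) holds. By (\ref{tiegap}) with $W=I$, the vector (\ref{tie}) is nonzero and has $G_S(v)=0$. ~~$\Box$

\gap

For $W=I$, $\tau=0$ and $y=\wA v_S$, both the $2$-sparse signal $v_S$ and the vector $-v_{\oS}$ are then optimal in (\ref{DS}). The same is true in (\ref{LA}) with $\mu=\|v_S\|_1$. So neither unweighted problem is strongly stable. By Theorem 3.2(ii), the bound on $r$ is best possible up to a factor $O(\ln m)$.

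\gap

\textbf{Remark 4.7.} Suppose that a linear map sends the vertices of a centrally symmetric $2$-neighborly polytope bijectively onto $\{-1,1\}^m$. By Theorem 4.6, the polytope has dimension $m+\Omega(m/\ln m)$. If the images may be moved inwards by an arbitrarily small amount, dimension $m+1$ suffices.

\section{Weighted problems}

We now show that weights can overcome Theorem 4.6 only by an extremely small margin. The reason is that Proposition 4.5 rules out any large class of columns whose weights exceed those of most other columns by comparable amounts. The weights must therefore occupy very many scales.

\gap

\textbf{Theorem 5.1.} \emph{Let $A$ be the matrix (\ref{cube}), let $1\leq r\leq cd/\ln d$, and put $\delta=\exp(-n^{c/r})$. For every $B\in\R^{r\times n}$ and every positive diagonal matrix $W$, there are a nonzero $v\in\N(\wA)$ and a set $S$ with $|S|=2$ such that}
\begin{equation}\label{near} \|Wv_{\oS}\|_1\leq(1+\delta)\|Wv_S\|_1. \end{equation}
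\emph{In particular, if $\wA W^{-1}$ has the stable NSP of order $2$ with constant $\rho$, then $\rho\geq1-\exp(-n^{c/r})$.}

\gap

\emph{Proof.} The assumption on $r$ forces $d\geq10^{12}$. Write $W=\operatorname{diag}(w)$. Let $L$ consist of $(1-2^{-8})n$ points of smallest weight, and scale $W$ so that the largest weight on $L$ is $1$. All weights outside $L$ are then at least $1$. Let $K=\{z:w_z>d\}$.

\emph{Case 1: $|K|\leq5^r$.} At least $2^{-9}n$ points outside $L$ have $1\leq w_z\leq d$. Divide them into the class $w_z-1\leq\delta$ and the classes
$$ 2^{j-1}\delta<w_z-1\leq2^j\delta,\qquad 1\leq j\leq\lceil\log_2(d/\delta)\rceil . $$
There are at most $2^{-9}dn^{c/r}$ classes, so one of them, $H$, has $h=\PP(H)\geq1/(dn^{c/r})$. Then
$$ r\ln(d/h)\leq2r\ln d+c\ln n\leq3cd, $$
and Proposition 4.5 applies. Take $v$ from (\ref{tie}) and $S=\{z,z'\}$.

Suppose that $H$ is a class of the form $a<w_z-1\leq2a$. Since $\nu(H)\leq1/2$ and $w\leq1$ on $L$, we have $w^T\nu\leq1+a<w_z$. The same holds for $\nu'$ and $z'$. So $G_S(Wv)<0$ by (\ref{tiegap}), and (\ref{near}) holds. If $H$ is the first class, the same reasoning gives $G_S(Wv)\leq\delta$. Since $\|Wv_S\|_1\geq1$ by (\ref{tiegap}), we again obtain (\ref{near}).

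\emph{Case 2: $|K|>5^r$.} By Lemma 2.3(ii), there are probability vectors $\nu_0$ and $\nu_z$ on $L$ with means $0$ and $z/\sqrt{2d}$. For $z\in K$, put
$$ g_z=\frac1{w_z}\left(\e_z-\sqrt{2d}\,\nu_z+(\sqrt{2d}-1)\nu_0\right)\in\N(A). $$
The vector $Wg_z-\e_z$ is supported on $L$ and has $\ell_1$-norm at most $3/\sqrt d$. Let $U$ be the convex hull of the points $\pm Bg_z$, $z\in K$. The sets $Bg_z+\frac14U$ lie in $\frac54U$. Comparing volumes in the span of $U$ shows that two of them intersect. Thus there are distinct $z,z'\in K$ and $\xi\in\R^K$ with
$$ Bg_z-Bg_{z'}=\sum_{u\in K}\xi_uBg_u,\qquad\|\xi\|_1\leq\tfrac12. $$
Let $v=g_z-g_{z'}-\sum_u\xi_ug_u\in\N(\wA)$ and $S=\{z,z'\}$. Then $\|Wv_S\|_1\geq\frac32$, whereas $\|Wv_{\oS}\|_1\leq\frac12+\frac52\cdot\frac3{\sqrt d}\leq\frac32$. ~~$\Box$

\gap

For LASSO, the loss appears even with exact data and the ideal value of $\mu$.

\gap

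\textbf{Corollary 5.2.} \emph{Under the assumptions of Theorem 5.1, for every $B$ and $W$ there is a vector $x$ such that problem (\ref{LA}), with $y=\wA x$ and $\mu=\|Wx\|_1$, has an optimal solution $x^*\neq x$ satisfying}
$$ \|x-x^*\|_1\geq\exp(n^{c/r})\,\sigma_2(x)_1 . $$

\emph{Proof.} Take $v$ and $S$ from Theorem 5.1. Put $x=v_S+\delta v_{\oS}$ and $x^*=x-v=-(1-\delta)v_{\oS}$. By (\ref{near}), $\|Wx^*\|_1\leq\|Wv_S\|_1\leq\mu$. Also $\wA x^*=y$, so $x^*$ is optimal. Finally, $\sigma_2(x)_1\leq\delta\|v\|_1=\delta\|x-x^*\|_1$. ~~$\Box$

\gap

For the matrix (\ref{cube}) with large $n$ and one additional row, the best strong stability coefficient of weighted LASSO thus lies between $\exp(n^c)$ and $(8n)^{2n+1}$. A coefficient polynomial in $n$ requires $r=\Omega(\ln n/\ln\ln n)$. On the other hand, $O(\ln n)$ Gaussian rows give a bounded coefficient without any use of $A$ \cite{FR13}. This should be compared with the coefficient $2\log_2n+4$ in Lemma 4.1.

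\gap

\textbf{Remark 5.3.} The lower bounds extend to every even order $k$. Let $A'$ be a matrix whose null space consists of the vectors $(v,\dots,v)$ made of $k/2$ copies of some $v\in\N(A)$. By Lemma 2.2, $A'^T$ has the weak RSP of order $k$. Given additional rows $[B_1,\dots,B_{k/2}]$ and weights $\operatorname{diag}(W_1,\dots,W_{k/2})$, apply Theorems 4.6 and 5.1 with $B=\sum_iB_i$ and $W=\sum_iW_i$, and repeat $v$ and $S$ in every block. Both conclusions then hold for $A'$ at order $k$, for $1\leq r\leq cd/\ln d$ and with $\delta=\exp(-2^{cd/r})$.

\section{Conclusions}

One fixed measurement and an arbitrarily small reweighting turn the weak RSP into the NSP of the same order. As far as the number of measurements is concerned, the two properties are therefore almost the same. For a given matrix they can be very far apart. Without weights, or with a polynomial stability coefficient for LASSO, passing from one to the other can take $\Omega(m/\ln m)$ new rows.

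Three points remain open. We do not know whether the factor $\ln d$ in Theorem 4.6 can be removed, or whether the lower bounds extend to odd orders $k\geq3$. Also, Theorem 5.1 bounds the NSP constant and the coefficient of weighted LASSO, but we have not proved the analogue of Corollary 5.2 for exact minimizers of the weighted DS.

\baselineskip 0.18in
\begin{thebibliography}{99}

\bibitem{B97} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.

\bibitem{CT07} E. Cand\`es and T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, \emph{Ann. Statist.}, 35 (2007), pp. 2313--2351.

\bibitem{CWB08} E. Cand\`es, M. Wakin and S. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, \emph{J. Fourier Anal. Appl.}, 14 (2008), pp. 877--905.

\bibitem{CDD09} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, \emph{J. Amer. Math. Soc.}, 22 (2009), pp. 211--231.

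\bibitem{DG62} L. Danzer and B. Gr\"unbaum, \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee, \emph{Math. Z.}, 79 (1962), pp. 95--99.

\bibitem{D05} D. L. Donoho, Neighborly polytopes and sparse solutions of underdetermined linear equations, Technical report, Stanford University, 2005.

\bibitem{F02} J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, \emph{J. Comput. System Sci.}, 65 (2002), pp. 612--625.

\bibitem{FR13} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Springer, New York, 2013.

\bibitem{GH19} B. Gerencs\'er and V. Harangi, Acute sets of exponentially optimal size, \emph{Discrete Comput. Geom.}, 62 (2019), pp. 775--780; arXiv:1709.03411.

\bibitem{IMR14} R. Impagliazzo, C. Moore and A. Russell, An entropic proof of Chang's inequality, \emph{SIAM J. Discrete Math.}, 28 (2014), pp. 173--176; arXiv:1205.0263.

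\bibitem{L74} G. Lindblad, Expectations and entropy inequalities for finite quantum systems, \emph{Comm. Math. Phys.}, 39 (1974), pp. 111--119.

\bibitem{LN06} N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be?, \emph{Discrete Comput. Geom.}, 36 (2006), pp. 273--281.

\bibitem{M76} R. A. Maronna, Robust $M$-estimators of multivariate location and scatter, \emph{Ann. Statist.}, 4 (1976), pp. 51--67.

\bibitem{N99} A. Nayak, Optimal lower bounds for quantum automata and random access codes, in \emph{Proc. 40th IEEE Symposium on Foundations of Computer Science}, 1999, pp. 369--376.

\bibitem{N18} I. Novik, From acute sets to centrally symmetric 2-neighborly polytopes, \emph{SIAM J. Discrete Math.}, 32 (2018), pp. 1572--1576; arXiv:1712.09489.

\bibitem{T96} R. Tibshirani, Regression shrinkage and selection via the lasso, \emph{J. Roy. Statist. Soc. Ser. B}, 58 (1996), pp. 267--288.

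\bibitem{Z13} Y.-B. Zhao, RSP-based analysis for sparsest and least $\ell_1$-norm solutions to underdetermined linear systems, \emph{IEEE Trans. Signal Process.}, 61 (2013), pp. 5777--5788.

\bibitem{ZJL19} Y.-B. Zhao, H. Jiang and Z.-Q. Luo, Weak stability of $\ell_1$-minimization methods in sparse data reconstruction, \emph{Math. Oper. Res.}, 44 (2019), pp. 173--195; arXiv:1710.10883.

\bibitem{ZL17} Y.-B. Zhao and D. Li, A theoretical analysis of sparse recovery stability of Dantzig selector and LASSO, arXiv:1711.03783, 2017.

\end{thebibliography}
\end{document}
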